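\documentclass{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\usepackage{times}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Rockafellar theorem for completely $p$-monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

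\begin{abstract}
A maximal $p$-monotone operator need not be maximal monotone. In this paper we identify the inequalities that are missing. We first characterize, in reflexive spaces, the operators which have a $p$-monotone and maximal monotone extension. Next, we call an operator \emph{completely $p$-monotone} if it satisfies every bilinear inequality shared by subdifferentials and linear $p$-monotone operators, and we determine these inequalities. Our main result extends Rockafellar's theorem on cyclic monotonicity to this class. For $p\geq2$ and in every Banach space, the maximal completely $p$-monotone operators are exactly those obtained by coupling a subdifferential with the rotation by $\pi/(p+1)$ of an auxiliary Hilbert space, and all of them are maximal monotone of type (D).
\end{abstract}

\section{Introduction and definitions}\label{intro}

Throughout, $X$ is a real Banach space with dual $X^*$, and $Z=X\times X^*$. A multivalued operator $T:X\tos X^*$ is regarded as a subset of $Z$. For $z=(x,x^*)$ and $w=(y,y^*)$ in $Z$, we write
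\[
q(z)=\inner{x}{x^*},\qquad c(z,w)=\inner{x-y}{x^*},
\]
so that $c(z,w)+c(w,z)=q(z-w)$. Given an integer $p\geq1$, the operator $T$ is \emph{$p$-monotone} if
\[
c(z_0,z_1)+c(z_1,z_2)+\cdots+c(z_p,z_0)\geq0\qquad\text{for all }z_0,\dots,z_p\in T.
\]
This is the indexing of~\cite{BC17}. It is \emph{monotone} if this holds for $p=1$, and \emph{cyclically monotone} if this holds for every $p$. It is \emph{linear} if it is a subspace of $Z$. An operator is \emph{maximal} in a class if no other member of the class contains it. By a \emph{subdifferential} we always mean that of a proper lower semicontinuous convex function.

A maximal monotone operator $T$ is of \emph{type (D)}~\cite{Go71} if each $(x^{**},x^*)\in X^{**}\times X^*$ which is monotonically related to $T$ is the weak$^*\times$norm limit of a bounded net in $T$. This is the standard condition under which the reflexive theory survives in general spaces. Without it even the sum theorem fails~\cite{Bo26,Ya26}.

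The theory of cyclically monotone operators is complete. Rockafellar~\cite{Ro66,Ro70} showed that each of them is contained in a subdifferential and that subdifferentials are maximal monotone, and Gossez~\cite{Go71} showed that they are of type (D). For finite $p\geq2$ the picture is different. Bartz, Bauschke, Borwein, Reich and Wang~\cite{BBBRW07} found a maximal $2$-monotone operator on $\R^2$ which is not maximal monotone; see~\cite{BW08,BC19} for explicit examples. On the positive side, one point can be added to a $p$-monotone operator under a hypothesis on its Fitzpatrick function of order $p$~\cite{BW07,BoCs}. Also, Bueno and Cotrina~\cite[Section~3]{BC17} proved that a maximal $p$-monotone operator with convex graph and closed domain is maximal monotone.

Thus maximality behaves well for two quite different families, subdifferentials and linear operators. We show that there is a common reason. Call $T$ \emph{completely $p$-monotone} if it satisfies every inequality of the form
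\[
\sum_{j,k}a_{jk}\inner{x_k}{x_j^*}\geq0\qquad\text{for all }(x_1,x_1^*),\dots,(x_n,x_n^*)\in T
\]
which is satisfied by all subdifferentials and all linear $p$-monotone operators. The name is borrowed from completely positive maps, which have extension and dilation theorems that $n$-positive maps lack~\cite{Pa02}.

Our main result is Theorem~\ref{teo:main}. For $p\geq2$ and $\theta=\pi/(p+1)$, it states that $T$ is completely $p$-monotone if, and only if, it is contained in an operator of the form
\begin{equation}\label{eq:dtheta}
\partial_\theta g=\big\{(x,x^*)\::\:(x^*,-e^{i\theta}u)\in\partial g(x,u)\text{ for some }u\in H\big\},
\end{equation}
where $H$ is a complex Hilbert space and $g$ is a proper lower semicontinuous convex function on $X\times H$. Moreover, every such operator is maximal monotone of type (D). No assumption is made on $X$ or on the domain of $T$. The theorem holds for all angles $0\leq\theta<\pi/2$, and $\theta=0$ is the theorem of Rockafellar and Gossez. Before that, Theorem~\ref{teo:ext} gives an exact criterion, in reflexive spaces, for the existence of a $p$-monotone and maximal monotone extension.

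\section{Laplacian inequalities}\label{sec:lap}

Let $A=(a_{jk})$ be a real square matrix indexed by a finite set $I$. Given a family $z=(z_j)_{j\in I}$ with $z_j=(x_j,x_j^*)\in Z$, denote
\[
A[z]=\sum_{j,k\in I}a_{jk}\inner{x_k}{x_j^*}.
\]
We say that $T$ \emph{satisfies} $A$ if $A[z]\geq0$ for all $z\in T^I$, and that it satisfies a family of matrices if it satisfies each member. We call $A$ a \emph{Laplacian} if its off-diagonal entries are non-positive and all its row and column sums vanish. Symmetry is not required. For a Laplacian,
\begin{equation}\label{eq:cost}
A[z]=\sum_{j\neq k}|a_{jk}|\,c(z_j,z_k),\qquad \sum_{j\neq k}|a_{jk}|(t_j-t_k)=0\quad\text{for all }t\in\R^I,
\end{equation}
and $A[z]$ does not change when the same vector is added to all the $z_j$.

Let $C_n$ be the Laplacian with $C_n[z]=c(z_1,z_2)+\cdots+c(z_n,z_1)$. Then $T$ is $p$-monotone exactly when it satisfies $C_{p+1}$. For linear $T$, this is the monotonicity of the product operator $T_{p-}$ used in~\cite[Section~4]{BC17}. Our starting point is to replace $C_{p+1}$ by other matrices. The next proposition, which is essentially the rearrangement inequality of Willems and Brockett~\cite{WB68}, shows which ones to consider.

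\begin{proposition}\label{pro:lap}
A matrix is satisfied by all subdifferentials if, and only if, it is a Laplacian.
\end{proposition}
\begin{proof}
If $z_j,z_k\in\partial f$ then $c(z_j,z_k)\geq f(x_j)-f(x_k)$, so $\partial f$ satisfies every Laplacian by~\eqref{eq:cost}. For the converse, take $X=\R$. The subdifferentials $\R\times\{1\}$ and $\{1\}\times\R$ force the column sums and the row sums to vanish. The normal cone operator of $[0,\infty)$ contains $(0,0)$, $(1,0)$ and $(0,-1)$. Given $j\neq k$, put $z_k=(1,0)$, $z_j=(0,-1)$ and $z_l=(0,0)$ otherwise. Then $-a_{jk}=A[z]\geq0$.
\end{proof}

Given an operator $S$ on a product $X\times Y$ of Banach spaces, its \emph{compression} to $X$ is the operator
\[
\big\{(x,x^*)\::\:(x^*,0)\in S(x,y)\text{ for some }y\in Y\big\}.
\]
It is immediate that the property of satisfying a given Laplacian passes to subsets, closures, translates, positive multiples, sums and compressions, and from $T$ to $B^*TB$ when $B$ is linear and continuous.

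\subsection{Maximal monotone extensions}

We need two operations on a Laplacian $A$ indexed by $I$. Its \emph{image} under a map $\sigma:I\to J$ into a finite set is the Laplacian $\sigma_*A$ whose $(l,m)$ entry is the sum of the $a_{jk}$ with $\sigma(j)=l$ and $\sigma(k)=m$. Thus $(\sigma_*A)[z]=A[z\circ\sigma]$. Its \emph{reduction} at $v\in I$ is the Schur complement
\[
A/v=\Big(a_{jk}-\frac{a_{jv}a_{vk}}{a_{vv}}\Big)_{j,k\neq v},
\]
known in network theory as Kron reduction~\cite{DB13}. If $a_{vv}=0$, then row and column $v$ vanish, and $A/v$ is obtained by deleting them. In both cases $A/v$ is a Laplacian. When $a_{vv}>0$, expanding the last term below gives
\begin{equation}\label{eq:schur}
A[z]=(A/v)[z]+a_{vv}\,q(z_v-w),\quad\text{where }\ w=-\frac1{a_{vv}}\Big(\sum_{k\neq v}a_{vk}x_k,\sum_{j\neq v}a_{jv}x_j^*\Big).
\end{equation}

Let $\LL$ be a family of Laplacians. An \emph{$\LL$-network} is a finite non-negative linear combination of images of members of $\LL$. We denote by $\widehat\LL$ the family of matrices obtained from $\LL$-networks by finitely many reductions, possibly none.

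\begin{lemma}\label{lem:closed}
The family $\widehat\LL$ is closed under reductions, images and non-negative linear combinations.
\end{lemma}
\begin{proof}
The claim on reductions holds by definition. Let $B$, indexed by $J$, come from a network $A$, indexed by $J\cup K$, by reduction at the indices in $K$. Extend a map $\sigma:J\to J'$ by the identity on $K$, taking $J'$ disjoint from $K$. For $v\in K$, the image under $\sigma$ keeps $a_{vv}$ and adds up the other entries of row and column $v$ along the fibres of $\sigma$. Hence it commutes with the reduction at $v$, and $\sigma_*B$ comes from the network $\sigma_*A$.

Let also $B'$ come from a network $A'$ indexed by $J\cup K'$, with $K\cap K'=\emptyset$. Extend $A$ and $A'$ by zeros to $J\cup K\cup K'$, and let $s,s'\geq0$. In $sA+s'A'$, reductions in $K$ affect only the first term and reductions in $K'$ only the second. So $sB+s'B'$ comes from this network.
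\end{proof}

The duality step in the next proof is that of Simons and Z\u{a}linescu~\cite{SZ04}, which is also used in~\cite{BW07,BoCs}. The role of $\widehat\LL$ is to make the hypothesis of that step survive when a point is added.

\begin{theorem}\label{teo:ext}
Let $X$ be reflexive, let $\LL$ be a family of Laplacians containing $C_2$, and let $T:X\tos X^*$. The following are equivalent:
\begin{enumerate}
\item $T$ has a maximal monotone extension which satisfies $\LL$,
\item $T$ satisfies $\widehat\LL$.
\end{enumerate}
In particular, $T$ has a $p$-monotone and maximal monotone extension if, and only if, it satisfies all iterated reductions of networks of cycles of length at most $p+1$.
\end{theorem}
\begin{proof}
We begin with {\it 1} $\to$ {\it 2}, which does not use reflexivity. Let $M$ be the extension. It satisfies all $\LL$-networks, so it is enough to see that if $M$ satisfies $A$ then it satisfies $A/v$. We may assume $a_{vv}>0$. Take $z_j\in M$ for $j\neq v$, and let $w$ be as in~\eqref{eq:schur}. By maximality there is $z_v\in M$ with $q(z_v-w)\leq0$. Therefore $(A/v)[z]\geq A[z]\geq0$.

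For {\it 2} $\to$ {\it 1}, Zorn's Lemma allows us to assume that $T$ is maximal among the operators satisfying $\widehat\LL$. Then $T$ is monotone and non-empty. We must show that every point monotonically related to $T$ lies in $T$. After a translation this point is the origin, so $q\geq0$ on $T$.

For $w=(y,y^*)$ and $\zeta=(\xi,\xi^*)$, denote
\[
[w,\zeta]=\inner{y}{\xi^*}+\inner{\xi}{y^*},\qquad N(w)=\tfrac12\|y\|^2+\tfrac12\|y^*\|^2 .
\]
Consider a matrix $A\in\widehat\LL$, an index $v$ with $a_{vv}=1$, and points $z_j\in T$ for $j\neq v$. By~\eqref{eq:schur}, as a function of $z_v=\zeta\in Z$,
\begin{equation}\label{eq:ws}
A[z]=q(\zeta)-[w,\zeta]+s,\qquad\text{where } s=(A/v)[z]+q(w)\geq q(w).
\end{equation}
Let $E$ be the set of all pairs $(w,s)$ which arise in this way. Taking $A=C_2$ shows that $(z,q(z))\in E$ for all $z\in T$. Also, $E$ is convex: two such matrices can be placed on index sets having only $v$ in common, and their convex combinations lie in $\widehat\LL$ by Lemma~\ref{lem:closed}.

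Hence $\varphi(w)=\inf\{s:(w,s)\in E\}$ is proper and convex, and $\varphi+N\geq q+N\geq0$. As $X$ is reflexive, $[\cdot,\cdot]$ identifies $Z^*$ with $Z$, and $N^*=N$. Since $N$ is continuous, Fenchel duality gives $\zeta\in Z$ with $\varphi^*(\zeta)+N(\zeta)\leq0$, that is,
\begin{equation}\label{eq:zeta}
s-[w,\zeta]\geq N(\zeta)\qquad\text{for all }(w,s)\in E.
\end{equation}

We claim that $T\cup\{\zeta\}$ satisfies $\widehat\LL$. Let $A\in\widehat\LL$ and let $z$ be a family in $T\cup\{\zeta\}$ in which $\zeta$ occurs. Passing to an image of $A$, we may assume that $\zeta$ occurs at a single index $v$. If $a_{vv}=0$ then $A[z]=(A/v)[z]\geq0$. Otherwise we normalize $a_{vv}=1$, and \eqref{eq:ws} and~\eqref{eq:zeta} give $A[z]\geq q(\zeta)+N(\zeta)\geq0$.

It follows that $\zeta\in T$. Now~\eqref{eq:zeta} with $(w,s)=(\zeta,q(\zeta))$ yields $N(\zeta)\leq-q(\zeta)\leq0$. Thus $0=\zeta\in T$.
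\end{proof}

\begin{example}
Reducing the sum of the cycles $(v,1,2)$ and $(v,3,4)$ at $v$, we find that every $2$-monotone and maximal monotone operator satisfies
\[
C_4[z]+q(z_1-z_2)+q(z_3-z_4)\geq0.
\]
The examples in~\cite{BBBRW07,BW08} start from the points
\[
\big((1,0),(0,1)\big),\ \big((0,1),(-1,0)\big),\ \big((-1,0),(-1,-2)\big),\ \big((0,-1),(0,-1)\big),
\]
for which the three terms are $-2$, $0$ and $0$. So a single reduction accounts for those examples.
\end{example}

\section{On completely $p$-monotone operators}\label{sec:complete}

In this section we make complete $p$-monotonicity explicit. Let $0\leq\theta\leq\pi/2$. A linear monotone operator $V$ is \emph{$\theta$-sectorial} if
\[
\cos\theta\,\big|\inner{x}{y^*}-\inner{y}{x^*}\big|\leq\sin\theta\,\big(\inner{x}{x^*}+\inner{y}{y^*}\big)
\qquad\text{for all }(x,x^*),(y,y^*)\in V.
\]
A Laplacian $A$ is a monotone operator on $\R^I$, since
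\begin{equation}\label{eq:energy}
\alpha^\top A\alpha=\tfrac12\sum_{j\neq k}|a_{jk}|(\alpha_j-\alpha_k)^2 .
\end{equation}
Let $\LL_\theta$ be the family of all Laplacians which are $(\pi/2-\theta)$-sectorial. An arbitrary operator will be called \emph{completely $\theta$-sectorial} if it satisfies $\LL_\theta$.

The family $\LL_0$ consists of all Laplacians. Each of them is a non-negative combination of cycles, so $\theta=0$ gives cyclic monotonicity. The family $\LL_{\pi/2}$ consists of the symmetric Laplacians, so $\theta=\pi/2$ gives monotonicity.

We regard a complex Hilbert space $H$, with scalar product $(\cdot|\cdot)$ linear in the first variable, as a real Hilbert space with $\inner{u}{v}=\re(u|v)$. The \emph{rotation} of $H$ by $\theta$ is the operator $u\mapsto e^{i\theta}u$.

\begin{lemma}\label{lem:rot}
Let $A$ be a Laplacian with symmetric part $S$ and skew part $K$. The following are equivalent:
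\begin{enumerate}
\item $A\in\LL_\theta$,
\item the Hermitian matrix $\cos\theta\,S-i\sin\theta\,K$ is positive semidefinite,
\item the rotation of $\CC$ by $\theta$ satisfies $A$,
\item the rotation of every complex Hilbert space by $\theta$ satisfies $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $u=\alpha+i\beta$ with $\alpha,\beta\in\R^I$,
\begin{align*}
\sum_{j,k}a_{jk}\inner{u_k}{e^{i\theta}u_j}&=\re\big(e^{-i\theta}\,\bar u^\top Au\big)=\bar u^\top(\cos\theta\,S-i\sin\theta\,K)u\\
&=\cos\theta\,(\alpha^\top A\alpha+\beta^\top A\beta)+\sin\theta\,(\alpha^\top A\beta-\beta^\top A\alpha).
\end{align*}
As $\beta$ may be replaced by $-\beta$, the first three items are equivalent. Item~{\it 4} follows from item~{\it 3} by expanding in an orthonormal basis.
\end{proof}

\begin{proposition}\label{pro:linear}
Let $0<\theta<\pi/2$. Every linear $\theta$-sectorial operator $V:X\tos X^*$ is completely $\theta$-sectorial.
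\end{proposition}
\begin{proof}
Take $A\in\LL_\theta$ and $z\in V^I$. Let $S'$ and $K'$ be the symmetric and skew parts of the matrix $(\inner{x_k}{x_j^*})_{j,k}$. Sectoriality of $V$, applied to $\sum\alpha_jz_j$ and $\sum\beta_jz_j$, shows that $G=\sin\theta\,S'+i\cos\theta\,K'$ is positive semidefinite. So is the matrix $M$ in item~{\it 2} of Lemma~\ref{lem:rot}. By the Schur product theorem,
\[
0\leq\sum_{j,k}M_{jk}G_{jk}=\sin\theta\cos\theta\sum_{j,k}\big(S_{jk}S'_{jk}+K_{jk}K'_{jk}\big)=\sin\theta\cos\theta\,A[z].\qedhere
\]
\end{proof}

The link between $p$ and the angle $\pi/(p+1)$ for linear operators is due to Asplund~\cite{As70}. For the passage from a convex graph to its affine hull, compare~\cite[Section~2.2]{BC17}.

\begin{theorem}\label{teo:complete}
Let $p\geq2$ and $\theta=\pi/(p+1)$. The following hold.
\begin{enumerate}
\item Every completely $\theta$-sectorial operator is $p$-monotone.
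\item Every $p$-monotone operator with convex graph is completely $\theta$-sectorial.
\item An operator is completely $p$-monotone if, and only if, it is completely $\theta$-sectorial.
\end{enumerate}
\end{theorem}
\begin{proof}\quad
\begin{enumerate}
\item The matrix $C_{p+1}$ is normal, with eigenvalues $1-e^{2ik\theta}=2\sin(k\theta)\,e^{i(k\theta-\pi/2)}$ for $0\leq k\leq p$. The non-zero ones have arguments between $\theta-\pi/2$ and $\pi/2-\theta$. Hence $\re(e^{-i\theta}\bar u^\top C_{p+1}u)\geq0$ for all $u$, that is, $C_{p+1}\in\LL_\theta$.

\item Let $T\neq\emptyset$ be convex and $p$-monotone. The set $V=\bigcup_{r>0}r(T-T)$ is a subspace, and $T$ lies in a translate of $V$. Let $z_j=r_j(w_j-w_j')$, with $w_j,w_j'\in T$ and $0\leq j\leq p$. If $w$ is the average of all the $w_j$ and $w_j'$, then $w+\varepsilon z_j\in T$ for all $j$ and small $\varepsilon>0$. So $\varepsilon^2C_{p+1}[z]\geq0$, and $V$ is $p$-monotone.

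Given $(x,x^*),(y,y^*)\in V$, now take $z_j=\cos(2j\theta)(x,x^*)\pm\sin(2j\theta)(y,y^*)$. Since $p+1\geq3$, we have $\sum_{j=0}^pe^{4ij\theta}=0$, and expanding gives
\[
\frac{C_{p+1}[z]}{(p+1)\sin\theta}=\sin\theta\big(\inner{x}{x^*}+\inner{y}{y^*}\big)\pm\cos\theta\big(\inner{x}{y^*}-\inner{y}{x^*}\big).
\]
Thus $V$ is $\theta$-sectorial. By Proposition~\ref{pro:linear} it satisfies $\LL_\theta$, and so does $T$.

\item By Proposition~\ref{pro:lap} and item~{\it 2}, each $A\in\LL_\theta$ is satisfied by all subdifferentials and all linear $p$-monotone operators. Conversely, a matrix with this property is a Laplacian. It is satisfied by the rotation of $\CC$ by $\theta$, which is $p$-monotone by Lemma~\ref{lem:rot} and item~{\it 1}. So it belongs to $\LL_\theta$.\qedhere
\end{enumerate}
\end{proof}

These classes contain many operators which are neither linear nor cyclically monotone.

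\begin{example}\label{ex:lip}
Let $T$ be a map defined on any subset of a real Hilbert space, strongly monotone with constant $m$ and Lipschitz with constant $\ell>m$. Then $T$ is completely $\theta$-sectorial for $\cos\theta=m/\ell$.

Indeed, take $A=S+K\in\LL_\theta$ and $z\in T^I$, and put $v_j=m\ell^{-2}x_j^*-x_j$. Expanding the square shows that $\|v_j-v_k\|\leq\sin\theta\,\|x_j-x_k\|$. By Lemma~\ref{lem:rot}, $K=S^{1/2}K_0S^{1/2}$ with $K_0$ skew and $\|K_0\|\leq\cot\theta$. Hence $\|\mathrm{Id}+K_0\|\leq1/\sin\theta$. Write $\mathcal E(x)=\frac12\sum_{j\neq k}|a_{jk}|\|x_j-x_k\|^2$. Using~\eqref{eq:energy} in each coordinate,
\[
m\ell^{-2}A[z]=\mathcal E(x)+\sum_{j,k}a_{jk}\inner{x_k}{v_j}\geq\mathcal E(x)-\frac{\sqrt{\mathcal E(x)\mathcal E(v)}}{\sin\theta}\geq0 .
\]
Consequently $B^*TB+\partial f$ is completely $\theta$-sectorial for every continuous linear $B$ and every subdifferential $\partial f$.
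\end{example}

\section{The Rockafellar Theorem}\label{sec:rock}

In this section $X$ is an arbitrary Banach space and $0\leq\theta<\pi/2$. For $u,v$ in a complex Hilbert space, denote
\[
\rho(u,v)=\inner{u-v}{e^{i\theta}u}=\re\big(e^{-i\theta}((u|u)-(v|u))\big).
\]
Let $I$ be a non-empty set, and let $b:I\times I\to\R$ vanish on the diagonal. A \emph{potential} of $b$ is a pair of maps $t:I\to\R$ and $u:I\to H$, where $H$ is some complex Hilbert space, such that
\begin{equation}\label{eq:pot}
b(j,k)\geq t_j-t_k+\rho(u_j,u_k)\qquad\text{for all }j,k\in I.
\end{equation}
Fix $o\in I$. Since $\rho(u,v)=\rho(u-a,v-a)+\inner{u-v}{e^{i\theta}a}$, a translation of $u$ can be absorbed into $t$. So any potential can be \emph{normalized} to have $u_o=0$ and $t_o=0$. Then~\eqref{eq:pot}, for the pairs $(j,o)$ and $(o,j)$, implies
\begin{equation}\label{eq:bounds}
-b(o,j)\leq t_j\leq b(j,o),\qquad \|u_j\|^2\leq r_j:=\frac{b(j,o)+b(o,j)}{\cos\theta}.
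\end{equation}

\begin{lemma}\label{lem:pot}
Assume that $\sum_{j\neq k}|a_{jk}|\,b(j,k)\geq0$ for every $A\in\LL_\theta$ indexed by a finite subset of $I$. Then $b$ has a potential.
\end{lemma}
\begin{proof}
Suppose first that $I$ has $n$ elements. Let $\mathcal P$ be the set of functions on $I\times I$ which vanish on the diagonal and have a potential. It is a convex cone, because potentials can be rescaled, and can be added by taking the direct sum of their Hilbert spaces. It is also closed. Indeed, we can always use $H=\CC^n$, and by~\eqref{eq:bounds} the normalized potentials of a convergent sequence in $\mathcal P$ have a convergent subsequence.

If $b\notin\mathcal P$, there are numbers $\lambda_{jk}$, for $j\neq k$, such that
\[
\sum_{j\neq k}\lambda_{jk}b(j,k)<0\leq\sum_{j\neq k}\lambda_{jk}b'(j,k)\qquad\text{for all }b'\in\mathcal P .
\]
Taking $b'\geq0$ gives $\lambda_{jk}\geq0$. Taking $b'(j,k)=t_j-t_k$ gives $\sum_k\lambda_{jk}=\sum_k\lambda_{kj}$ for each $j$. So the numbers $-\lambda_{jk}$ are the off-diagonal entries of a Laplacian $A$. Taking $b'(j,k)=\rho(u_j,u_k)$ with $u\in\CC^I$ shows that the rotation of $\CC$ by $\theta$ satisfies $A$. Hence $A\in\LL_\theta$, contrary to the hypothesis.

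Now let $I$ be arbitrary. As $C_2\in\LL_\theta$, we have $r_j\geq0$. Consider the pairs of functions $t:I\to\R$ and $G:I\times I\to\CC$ with
\[
-b(o,j)\leq t_j\leq b(j,o),\qquad |G(j,k)|\leq\sqrt{r_jr_k}.
\]
They form a compact space in the product topology. For a finite set $F\subset I$ containing $o$, require that $G$ be positive semidefinite on $F\times F$ and that
\[
b(j,k)\geq t_j-t_k+\re\big(e^{-i\theta}(G(j,j)-G(k,j))\big)\qquad\text{for all }j,k\in F.
\]
This defines a closed subset, which is non-empty by the finite case and~\eqref{eq:bounds}. These subsets decrease as $F$ grows, so they have a common point $(t,G)$. The kernel $G$ is positive semidefinite on $I$. Therefore $G(j,k)=(u_j|u_k)$ for some vectors $u_j$ in a complex Hilbert space, and $(t,u)$ is a potential of $b$.
\end{proof}

Given a complex Hilbert space $H$ and a proper lower semicontinuous convex function $g:X\times H\to\R\cup\{\infty\}$, let $\partial_\theta g:X\tos X^*$ be defined by~\eqref{eq:dtheta}. It is the compression to $X$ of the sum of $\partial g$ and the linear map $(x,u)\mapsto(0,e^{i\theta}u)$. For $H=\{0\}$ it is the usual subdifferential, and $\partial_0g$ is the subdifferential of $x\mapsto\min_u\{g(x,u)+\frac12\|u\|^2\}$.

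\begin{proposition}\label{pro:dil}
A non-empty operator $T:X\tos X^*$ is completely $\theta$-sectorial if, and only if, $T\subset\partial_\theta g$ for some $H$ and $g$.
\end{proposition}
\begin{proof}
By Proposition~\ref{pro:lap} and Lemma~\ref{lem:rot}, both $\partial g$ and $(x,u)\mapsto(0,e^{i\theta}u)$ satisfy $\LL_\theta$. Hence so does every subset of $\partial_\theta g$.

Conversely, let $T$ satisfy $\LL_\theta$. By~\eqref{eq:cost} and Lemma~\ref{lem:pot}, the function $c$ has a potential $(t,u)$ on $I=T$. For $z=(x,x^*)\in T$, consider the continuous affine function
\[
g_z(y,v)=t_z+\inner{y-x}{x^*}-\inner{v-u_z}{e^{i\theta}u_z}
\]
on $X\times H$, and let $g=\sup_{z\in T}g_z$. If $w=(y,y^*)\in T$, then~\eqref{eq:pot} gives
\[
g_z(y,u_w)=t_z-c(z,w)+\rho(u_z,u_w)\leq t_w=g_w(y,u_w).
\]
So $g$ is proper, and its minorant $g_w$ touches it at $(y,u_w)$. This means that $(y^*,-e^{i\theta}u_w)\in\partial g(y,u_w)$, that is, $w\in\partial_\theta g$.
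\end{proof}

A compression of a maximal monotone operator need not be maximal. To prove that $\partial_\theta g$ is, we use the following result of Marques Alves and Svaiter. Maximality is proved in~\cite{MS08}, and type (D) in~\cite[Theorem~4.4]{MS10}.

\begin{theorem}\label{teo:ms}
Let $h:X\times X^*\to\R\cup\{\infty\}$ be proper, convex and lower semicontinuous for the norm topology. Assume that $h\geq q$ and that $h^*(y^*,y^{**})\geq\inner{y^*}{y^{**}}$ on $X^*\times X^{**}$. Then $\{h=q\}$ is maximal monotone of type (D).
\end{theorem}

\begin{proposition}\label{pro:max}
Every operator $\partial_\theta g$ is maximal monotone of type (D).
\end{proposition}
\begin{proof}
Put $\gamma=\cos\theta>0$ and define, for $u,v\in H$,
\[
\kappa(u,v)=\inner{u}{v}+\gamma^{-1}\|v-e^{i\theta}u\|^2 .
\]
Writing $d=v-e^{i\theta}u$, we have
\[
\kappa(u,v)=\gamma\|u\|^2+\inner{u}{d}+\gamma^{-1}\|d\|^2\geq\tfrac12\big(\gamma\|u\|^2+\gamma^{-1}\|d\|^2\big).
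\]
So $\kappa$ is a continuous and coercive quadratic form on $H\times H$, and in particular it is convex. Let
\[
\Phi(x,x^*,u,v)=g(x,u)+g^*(x^*,-v),\qquad h(x,x^*)=\inf_{u,v\in H}\big\{\Phi(x,x^*,u,v)+\kappa(u,v)\big\}.
\]
The function $\Phi$ is proper, convex and lower semicontinuous, so it has a continuous affine minorant. Hence $(u,v)$ stays bounded whenever $(x,x^*)$ is bounded and $\Phi+\kappa$ is bounded above. Bounded sequences in $H\times H$ have weakly convergent subsequences, and $\Phi+\kappa$ is weakly lower semicontinuous. It follows that the infimum is attained, and that $h$ is proper, convex and lower semicontinuous.

By the Fenchel--Young inequality,
\[
\Phi(x,x^*,u,v)+\kappa(u,v)\geq\inner{x}{x^*}+\gamma^{-1}\|v-e^{i\theta}u\|^2,
\]
with equality exactly when $(x^*,-v)\in\partial g(x,u)$. Therefore $h\geq q$ and $\{h=q\}=\partial_\theta g$.

Finally, $h^*(y^*,y^{**})=(\Phi+\kappa)^*(y^*,y^{**},0,0)$. Since $\kappa$ is finite and continuous, the conjugate of this sum is the infimal convolution of the conjugates:
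\[
h^*(y^*,y^{**})=\inf_{a,a'\in H}\big\{g^*(y^*,-a)+g^{**}(y^{**},a')+\kappa^*(a,a')\big\}.
\]
The first two terms add up to at least $\inner{y^*}{y^{**}}-\inner{a}{a'}$. Evaluating at $(u,v)=(a',e^{i\theta}a')$ in the definition of $\kappa^*$ gives $\kappa^*(a,a')\geq\inner{a}{a'}$. So $h^*(y^*,y^{**})\geq\inner{y^*}{y^{**}}$, and Theorem~\ref{teo:ms} applies.
\end{proof}

We can now state our main result.

\begin{theorem}\label{teo:main}
Let $X$ be a Banach space, let $0\leq\theta<\pi/2$, and let $T:X\tos X^*$ be non-empty. The following are equivalent:
\begin{enumerate}
\item $T$ is completely $\theta$-sectorial,
\item $T\subset\partial_\theta g$ for some complex Hilbert space $H$ and some proper lower semicontinuous convex function $g$ on $X\times H$,
\item $T$ has a completely $\theta$-sectorial extension which is maximal monotone of type (D).
\end{enumerate}
The maximal completely $\theta$-sectorial operators are exactly the operators $\partial_\theta g$, and all of them are maximal monotone of type (D). For $p\geq2$ and $\theta=\pi/(p+1)$, the same statements hold for completely $p$-monotone operators.
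\end{theorem}
\begin{proof}
The implications {\it 1} $\to$ {\it 2} $\to$ {\it 3} follow from Propositions~\ref{pro:dil} and~\ref{pro:max}, and {\it 3} $\to$ {\it 1} is clear. A maximal completely $\theta$-sectorial operator is contained in some $\partial_\theta g$, so it equals $\partial_\theta g$. Conversely, $\partial_\theta g$ has no proper monotone extension. The last assertion follows from Theorem~\ref{teo:complete}.
\end{proof}

\begin{corollary}
Let $p\geq2$. The following hold in arbitrary Banach spaces.
\begin{enumerate}
\item The completely $p$-monotone operators form the smallest class which contains the subdifferentials and the linear $p$-monotone operators and is closed under subsets, sums and compressions.
\item If $S$ and $T$ are maximal completely $p$-monotone and $\dom(S)\cap\inte\dom(T)\neq\emptyset$, then $S+T$ is maximal monotone and completely $p$-monotone.
\item Every $p$-monotone operator with convex graph has a $p$-monotone extension which is maximal monotone of type (D).
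\end{enumerate}
\end{corollary}
\begin{proof}
The class in item~{\it 1} has the stated properties, and any other class with these properties contains all subsets of the operators $\partial_\theta g$ with $\theta=\pi/(p+1)$. For item~{\it 2}, the sum of two maximal monotone operators of type (D) is maximal monotone under this domain condition~\cite{VZ09}. Item~{\it 3} combines Theorems~\ref{teo:complete} and~\ref{teo:main}.
\end{proof}

In particular, the closedness of the domain can be dropped from the theorem of~\cite{BC17} quoted in the introduction. For linear operators in Hilbert spaces, item~{\it 3} is a form of the Friedrichs extension~\cite{Ka66}.

\begin{remark}
If $T$ has $n$ points, then~\eqref{eq:pot} is a system of $n(n-1)$ linear inequalities in $t\in\R^n$ and a positive semidefinite $n\times n$ matrix. So complete $p$-monotonicity of $T$ is a single semidefinite feasibility problem, whose size does not depend on $p$. Any solution gives a maximal extension $\partial_\theta g$ explicitly, with $H=\CC^n$ and $g$ a maximum of $n$ affine functions.
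\end{remark}

\begin{remark}
Let $X$ be a Hilbert space and take the excluded value $\theta=\pi/2$. Then $t_z=q(z)/2$ and $u_z=(x-ix^*)/\sqrt2$, in the complexification of $X$, define a potential of $c$ on any monotone operator. The resulting $g$ is the Fitzpatrick function~\cite{Fi88}, up to a factor and composition with a linear map. So the functions $g$ interpolate between Rockafellar's antiderivative and Fitzpatrick's function.
\end{remark}

Complete $p$-monotonicity cannot be replaced in Theorem~\ref{teo:main} by $p$-monotonicity, even for maximal monotone operators in the plane and even if a larger angle is allowed.

\begin{example}
Let $n=p+1$ and $D=8n^2$, and consider on $\R^2$ the operator
\[
T=\big\{\big((s,y),(r,Dy)\big)\::\:s\geq0\geq r,\ sr=-y^2\big\}.
\]
It is $p$-monotone. By density it is enough to check cycles of length $n$ with all $s_j>0$. Put $d_j=\sqrt{s_{j+1}/s_j}-1$, $m=\min|y_j|$ and $\omega=\max|y_j|-m$. The inequality of arithmetic and geometric means gives $\sum d_j\geq0$. Also $0\leq y_j^2-m^2\leq2\omega|y_j|$ and $\omega^2\leq n\sum(y_j-y_{j+1})^2$. Therefore
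\begin{align*}
C_n[z]&=\sum_j y_j^2(d_j^2+2d_j)+4n^2\sum_j(y_j-y_{j+1})^2\\
&\geq\sum_j\big(y_j^2d_j^2-4\omega|y_jd_j|+4\omega^2\big)\geq0 .
\end{align*}
The equations $s+r=a$ and $sr=-y^2$ always have a solution with $s\geq0\geq r$. So $\mathrm{Id}+T$ is onto, and $T$ is maximal monotone.

Suppose that $T$ is completely $\theta$-sectorial for some $\theta<\pi/2$, and take a potential of $c$ normalized at the origin. Let $(t_k,u_k)$ be its value at $z_k=((2^k,1),(-2^{-k},D))$. Since $c(0,z_k)=0$ and $c(z_k,0)=D-1$, these values are bounded by~\eqref{eq:bounds}. Along a subsequence, $t_k$ converges, $u_k\to u$ weakly and $\|u_k\|\to\ell\geq\|u\|$. In the inequality
\[
-1+2^{j-k}=c(z_k,z_j)\geq t_k-t_j+\rho(u_k,u_j),
\]
let $k\to\infty$ and then $j\to\infty$. We obtain $-1\geq\cos\theta\,(\ell^2-\|u\|^2)\geq0$, which is absurd.
\end{example}

\section{On sums with Markov generators}

We finish by showing that the same classes arise in a classical perturbation problem. Let $X$ be a real Hilbert space and let $\mu$ be a $\sigma$-finite measure. A \emph{Markov generator} is a single-valued linear maximal monotone operator $L$ on $L^2(\mu)$ such that each resolvent $P_\varepsilon=(\mathrm{Id}+\varepsilon L)^{-1}$, and its adjoint, preserves the set of functions with values in $[0,1]$. We let $L$ act coordinatewise on $L^2(\mu;X)$. A maximal monotone $T:X\tos X$ with $0\in T(0)$ acts pointwise on $L^2(\mu;X)$, and defines there a maximal monotone operator $\mathbf T$~\cite{Br73}.

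It is classical that $L+\mathbf T$ is maximal monotone, with no condition on the domains, when $T$ is a subdifferential; see~\cite{BCP70,BS73} for the method. The next theorem identifies the operators $T$ for which the estimate behind that result remains true.

\begin{theorem}
Let $0\leq\theta\leq\pi/2$ and let $T:X\tos X$ be maximal monotone, with $0\in T(0)$. The following are equivalent:
\begin{enumerate}
\item $T$ is completely $\theta$-sectorial,
\item for every $(\pi/2-\theta)$-sectorial Markov generator $L$, the sum $L+\mathbf T$ is maximal monotone, and $\|Lu\|\leq\|Lu+u^*\|$ whenever $u\in\dom(L)$ and $(u,u^*)\in\mathbf T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume item~{\it 1} and let $L_\varepsilon=(\mathrm{Id}-P_\varepsilon)/\varepsilon$. If $f=a+\varepsilon La$ and $f'=a'+\varepsilon La'$, then $\inner{f}{L_\varepsilon f'}=\inner{a}{La'}+\varepsilon\inner{La}{La'}$. Hence $L_\varepsilon$ is also $(\pi/2-\theta)$-sectorial. We claim that
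\begin{equation}\label{eq:angle}
\inner{L_\varepsilon u}{u^*}\geq0\qquad\text{for all }(u,u^*)\in\mathbf T.
\end{equation}
Simple pairs are dense in $\mathbf T$. To see this, replace each value of $(u,u^*)$ by the nearest point of a large finite subset of $T$ containing the origin, and use dominated convergence. So we may assume that $(u,u^*)$ takes values $z_1,\dots,z_n\in T$ on disjoint sets $E_1,\dots,E_n$ of finite measure, and the value $z_0=0$ elsewhere.

The matrix $a_{jk}=\inner{L_\varepsilon1_{E_k}}{1_{E_j}}$ is $(\pi/2-\theta)$-sectorial. Its off-diagonal entries are non-positive, and its row and column sums are non-negative. Add a row and a column with index $0$ so that all these sums vanish. We obtain a Laplacian $A$ with
\[
\alpha^\top A\beta=\sum_{j,k\geq1}a_{jk}(\alpha_j-\alpha_0)(\beta_k-\beta_0).
\]
Thus $A\in\LL_\theta$, and $\inner{L_\varepsilon u}{u^*}=A[z]\geq0$. This proves~\eqref{eq:angle}.

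Given $f\in L^2(\mu;X)$, let $(u_\varepsilon,u_\varepsilon^*)\in\mathbf T$ solve $u_\varepsilon+u_\varepsilon^*+L_\varepsilon u_\varepsilon=f$. By~\eqref{eq:angle}, $\|L_\varepsilon u_\varepsilon\|\leq\|f\|$. The theorem of Br\'ezis, Crandall and Pazy~\cite{BCP70} states that boundedness of $L_\varepsilon u_\varepsilon$ as $\varepsilon\to0$ implies $f\in\ran(\mathrm{Id}+L+\mathbf T)$. So $L+\mathbf T$ is maximal monotone. Letting $\varepsilon\to0$ in~\eqref{eq:angle} gives $\inner{Lu}{u^*}\geq0$ for $u\in\dom(L)$, and the estimate follows.

Conversely, assume item~{\it 2} and take $A\in\LL_\theta$ and $z\in T^I$. For $r>0$, the matrix $rA$ is a Markov generator for the counting measure on $I$. The estimate for $L=rA$ reads $0\leq2rA[z]+\sum_j\|x_j^*\|^2$. Letting $r\to\infty$, we get $A[z]\geq0$.
\end{proof}

For instance, the fractional derivative $\partial_t^\alpha$ on $L^2(0,\infty)$, with $0<\alpha<1$, is an $\alpha\pi/2$-sectorial Markov generator. Let $T$ be maximal completely $p$-monotone with $0\in T(0)$, and let $\alpha\leq(p-1)/(p+1)$. Then for each $f\in L^2(0,\infty;X)$, the inclusion $f\in u+\partial_t^\alpha u+T(u)$ has a solution with $\|\partial_t^\alpha u\|\leq\|f\|$.

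\begin{thebibliography}{99}

\bibitem{As70}
E.~Asplund.
\newblock A monotone convergence theorem for sequences of nonlinear mappings.
\newblock In {\em Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part 1, pages 1--9. Amer. Math. Soc., 1970.

\bibitem{BBBRW07}
S.~Bartz, H.~H. Bauschke, J.~M. Borwein, S.~Reich, and X.~Wang.
\newblock Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative.
\newblock {\em Nonlinear Anal.}, 66(5):1198--1223, 2007.

\bibitem{BW07}
H.~H. Bauschke and X.~Wang.
\newblock A convex-analytical approach to extension results for $n$-cyclically monotone operators.
\newblock {\em Set-Valued Anal.}, 15(3):297--306, 2007.

\bibitem{BW08}
H.~H. Bauschke and X.~Wang.
\newblock An explicit example of a maximal 3-cyclically monotone operator with bizarre properties.
\newblock {\em Nonlinear Anal.}, 69(9):2875--2891, 2008.

\bibitem{Bo26}
R.~I. Bo\c{t}.
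\newblock Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator.
\newblock arXiv:2609.13906, 2026.

\bibitem{BoCs}
R.~I. Bo\c{t} and E.~R. Csetnek.
\newblock On extension results for $n$-cyclically monotone operators in reflexive Banach spaces.
\newblock arXiv:0912.0609, 2009.

\bibitem{Br73}
H.~Br\'ezis.
\newblock {\em Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}.
\newblock North-Holland, 1973.

\bibitem{BCP70}
H.~Br\'ezis, M.~G. Crandall, and A.~Pazy.
\newblock Perturbations of nonlinear maximal monotone sets in Banach space.
\newblock {\em Comm. Pure Appl. Math.}, 23:123--144, 1970.

\bibitem{BS73}
H.~Br\'ezis and W.~A. Strauss.
\newblock Semi-linear second-order elliptic equations in $L^1$.
\newblock {\em J. Math. Soc. Japan}, 25:565--590, 1973.

\bibitem{BC17}
O.~Bueno and J.~Cotrina.
\newblock Remarks on $p$-monotone operators.
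\newblock arXiv:1712.10119, 2017.

\bibitem{BC19}
O.~Bueno and J.~Cotrina.
\newblock On the construction of maximal $p$-cyclically monotone operators.
\newblock arXiv:1912.02865, 2019.

\bibitem{DB13}
F.~D\"orfler and F.~Bullo.
\newblock Kron reduction of graphs with applications to electrical networks.
\newblock {\em IEEE Trans. Circuits Syst. I}, 60(1):150--163, 2013.

\bibitem{Fi88}
S.~Fitzpatrick.
\newblock Representing monotone operators by convex functions.
\newblock {\em Proc. Centre Math. Anal. Austral. Nat. Univ.}, 20:59--65, 1988.

\bibitem{Go71}
J.-P. Gossez.
\newblock Op\'erateurs monotones non lin\'eaires dans les espaces de Banach non r\'eflexifs.
\newblock {\em J. Math. Anal. Appl.}, 34:371--395, 1971.

\bibitem{Ka66}
T.~Kato.
\newblock {\em Perturbation Theory for Linear Operators}.
\newblock Springer, 1966.

\bibitem{MS08}
M.~Marques Alves and B.~F. Svaiter.
\newblock Br\o ndsted--Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces.
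\newblock {\em J. Convex Anal.}, 15(4):693--706, 2008.

\bibitem{MS10}
M.~Marques Alves and B.~F. Svaiter.
\newblock On Gossez type (D) maximal monotone operators.
\newblock {\em J. Convex Anal.}, 17:1077--1088, 2010.

\bibitem{Pa02}
V.~Paulsen.
\newblock {\em Completely Bounded Maps and Operator Algebras}.
\newblock Cambridge University Press, 2002.

\bibitem{Ro66}
R.~T. Rockafellar.
\newblock Characterization of the subdifferentials of convex functions.
\newblock {\em Pacific J. Math.}, 17:497--510, 1966.

\bibitem{Ro70}
R.~T. Rockafellar.
\newblock On the maximal monotonicity of subdifferential mappings.
\newblock {\em Pacific J. Math.}, 33:209--216, 1970.

\bibitem{SZ04}
S.~Simons and C.~Z\u{a}linescu.
\newblock A new proof for Rockafellar's characterization of maximal monotone operators.
\newblock {\em Proc. Amer. Math. Soc.}, 132(10):2969--2972, 2004.

\bibitem{VZ09}
M.~D. Voisei and C.~Z\u{a}linescu.
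\newblock Strongly-representable monotone operators.
\newblock {\em J. Convex Anal.}, 16:1011--1033, 2009.

\bibitem{WB68}
J.~C. Willems and R.~W. Brockett.
\newblock Some new rearrangement inequalities having application in stability analysis.
\newblock {\em IEEE Trans. Automat. Control}, 13(5):539--549, 1968.

\bibitem{Ya26}
W.~Yang.
\newblock Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification.
\newblock arXiv:2609.10487, 2026.

\end{thebibliography}

\end{document}
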